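# How Many Target Labels Does It Take to Aggregate Target-Shifted Sources?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation must decide which sources resemble the target. Under target shift, each of the $T$ sources may contain only a few of the $k$ classes, and the standard guarantees spend target labels on every class or on every source. We show that the cost is governed by a quantity that depends only on the source label distributions. It is the metric entropy $r$ of the label distributions obtained by mixing the sources, with weights spread over a fraction $\kappa$ of them.

Suppose that one such mixture has nearly the target's label distribution, and that its sources have nearly the target's class conditionals. Then $\tilde O((1+r)/\varepsilon^2)$ target labels give excess risk $\varepsilon$ plus a constant multiple of these discrepancies, for bounded losses. The other sources may be arbitrary, and there is no further dependence on $k$, $T$, the dimension or the size of the hypothesis class. Conversely, for every family of label distributions, some hypothesis class requires $\tilde\Omega(r)-1$ labels. The upper bound evaluates $r$ at a resolution finer by logarithmic factors, and at a fraction polynomial in $\kappa\varepsilon$.

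For class centroids in a bounded embedding, a similar bound holds even when no individual source resembles the target, with polynomial losses in $\varepsilon$. These learners are not efficient. We also give a polynomial-time centroid estimator whose cost is controlled by the spectrum of the label matrix.

## 1. Introduction

Domain adaptation (DA) replaces expensive target labels by labeled data from related domains. With several sources, some of them irrelevant, a few target labels are still needed to find out which ones to trust. Shui et al. (2021) observed that this choice cannot be based on feature marginals when label distributions differ. They proposed to weight the sources by their class-conditional Wasserstein distances to the target.

This leaves open what the choice costs. Their bound estimates every target class conditional, so it needs target labels in every class, and their number grows with the dimension. It also needs each source to contain every target class. Searching over all source weights avoids both requirements, but uses about $T/\varepsilon^2$ labels (Mansour et al., 2021).

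Target shift is the source of the difficulty. If all sources have the same label distribution, one relevant source suffices, and validation finds it with $O(\varepsilon^{-2}\log T)$ labels. If every source contains a single class, each class needs its own decision. Between these extremes, sources overlap partially, and a label that verifies one source gives indirect evidence about others. We ask how far this evidence can be carried.

Our answer is that **learning all the class conditionals from sources of unknown relevance costs little more than learning the label distribution of an unknown mixture of the sources.** The contributions are as follows.

**Bounds for Every Pattern of Label Shift.** Theorem 1 is an oracle inequality whose label cost is nearly linear in the entropy $r$ of the mixed label distributions. Theorem 2 shows that this dependence is necessary for every label matrix and a worst-case hypothesis class. The two bounds differ by $\varepsilon^{-2}$, logarithms and a change in the arguments of $r$.

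**Fewer Labels Than Classes.** The entropy can stay bounded while $k$ and $T$ grow and each source contains a bounded number of classes. Proposition 1 proves this for sufficiently many sources with randomly drawn labels.

**Small Sources.** Theorems 3 and 4 treat class centroids in a fixed bounded embedding. They require only that a mixture of the sources resemble the target, so a source may have a single example of each class it contains.

## 2. Related Work

**Multi-Source DA.** Konstantinov and Lampert (2019) and Shui et al. (2021) weight sources by discrepancies estimated from labeled target data. Mansour et al. (2021) point out that such estimation generally costs as much as learning on the target alone. They obtain the penalty $\tilde O(\sqrt{T/n})$ for $n$ labels, which is optimal in the worst case over sources. Chakraborty and Maity (2026) study the cost of not knowing the source biases. These results do not describe how the overlap between label distributions affects the cost.

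**Target-Shifted DA.** Lipton et al. (2018) and Maity et al. (2022) assume that the source has the target's class conditionals. Xu et al. (2025) study robustness to outlying sources under label shift. Kleinberg et al. (2026) learn a distribution from providers that sample from subsets of its domain, all of them faithfully. Here most sources may be irrelevant, and their conditionals may be chosen adversarially.

**Semi-Verified Learning.** Computing a shortlist from untrusted data and choosing from it with trusted data is the scheme of Charikar et al. (2017). The closest earlier result is due to Meister and Valiant (2018). Their contributors report binary values on uniformly random tuples, and a constant number of verified values suffices once the tuple length exceeds about $\log(1/\kappa)$. We do not recover their sharp tuple length.

The case $r=0$ of our shortlist bound is also essentially known. It corresponds to approximate list decoding of direct-product codes built on samplers (Impagliazzo et al., 2010; Dinur et al., 2019). What is new is a bound for arbitrary label matrices, with no expansion assumption and with nearly linear dependence on $r$.

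**Techniques.** We use rejection sampling with shared randomness (Harsha et al., 2010), exponential scaling for precision sampling (Andoni et al., 2011; Andoni, 2017), random-sign sketches (Charikar et al., 2002) and minimum-distance selection (Yatracos, 1985). The covering bound behind Theorem 3 is a quantitative relative of the theorem of Dodds and Fremlin (1979) on compactness of dominated operators. The eigenvalue count in Theorem 4 adapts an argument of Barak et al. (2011).

## 3. Problem Setup and Theoretical Insights

Let $\mathcal Y=\{1,\dots,k\}$. Source $t$ has label distribution $p_t$ and class conditionals $\mathcal S_{t,y}$, and $p_t(y)=0$ is allowed. The sources are given to the learner. They may be empirical distributions, in which case their sampling error is part of the discrepancies below.

The target has unknown label distribution $\pi$ and unknown conditionals $\mathcal T_y$. When $\pi(y)=0$, our bounds hold for any choice of $\mathcal T_y$. The learner receives $n$ i.i.d. labeled target examples.

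Let $\mathcal C$ be a class of measurable functions $\mathcal X\to[0,1]$, and put
$$W(Q,Q')=\sup_{\varphi\in\mathcal C}|\mathbb E_Q\varphi-\mathbb E_{Q'}\varphi|.$$
We assume that the loss $x\mapsto\ell(h(x,y))$ belongs to $\mathcal C$ for every $h\in\mathcal H$ and every $y$. If $\mathcal X$ has diameter at most 1 and $\mathcal C$ consists of the 1-Lipschitz functions into $[0,1]$, then $W$ is the Wasserstein-1 distance. One may instead take $\mathcal C$ to be the loss functions themselves, which covers the zero-one loss. We write $R_{\mathcal T}(h)$ for the target risk and assume that risk minimizers exist.

Fix positive reference weights $\beta_t$ summing to one, for example the shares of the source sample. For $v\in\mathbb R^T$ write $Pv=\sum_tv_tp_t$. Let $\bar p=P\beta$, and assume that every class occurs in some source, so that $\bar p>0$. For $0<\kappa\le1$ define
$$\Lambda_\kappa=\Big\{\lambda\ge0:\ \sum_t\lambda_t=1,\ \sum_t\frac{\lambda_t^2}{\beta_t}\le\frac1\kappa\Big\}.$$
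This constrains the regularizer of Shui et al. The set contains $\beta$ conditioned on any group of sources of total weight at least $\kappa$. For $\kappa\le\min_t\beta_t$ it is the whole simplex.

The conditional discrepancy of a weighting is
$$\rho(\lambda)=\sum_t\lambda_t\sum_yp_t(y)\,W(\mathcal S_{t,y},\mathcal T_y).$$
Each source is thus compared with the target only on the classes that it contains.

**Definition.** The *label entropy* $r(\kappa,\tau)$ is the natural logarithm of the smallest number of $\ell_1$-balls of radius $\tau$ that cover $\{P\lambda:\lambda\in\Lambda_\kappa\}$.

It is nonincreasing in both arguments and does not involve the features. Throughout, $0<\varepsilon,\delta\le1/2$ and $L=\ln(e/(\kappa\varepsilon))$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $L$.

**Theorem 1.** *For any sources, suppose that*
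$$n\ \ge\ \frac{C}{\varepsilon^2}\Big(L^2\,r\big(c\kappa^3\varepsilon^8,\ c\varepsilon/L^2\big)+L^3+\ln\frac1\delta\Big).$$
*There is a learner returning conditionals $\hat f_y$ and a hypothesis $\hat h$ such that, for every target, both of the following hold with probability at least $1-\delta$.*

*(a) For all $\lambda\in\Lambda_\kappa$ and $B\ge1$,*
$$\sum_y\pi(y)W(\hat f_y,\mathcal T_y)\le B\big(48\rho(\lambda)+\varepsilon\big)+3\sum_y\big(\pi(y)-B\,(P\lambda)(y)\big)_+.$$

*(b) The excess risk satisfies*
$$R_{\mathcal T}(\hat h)-\min_{h\in\mathcal H}R_{\mathcal T}(h)\le\min_{\lambda\in\Lambda_\kappa}\big\{96\rho(\lambda)+6\|\pi-P\lambda\|_1\big\}+3\varepsilon.$$

**Theorem 2.** *For any $p_1,\dots,p_T$, $\beta$, $\kappa$ and $\varepsilon$, there are class conditionals shared by all domains, and a finite hypothesis class with losses in $[0,1]$, with the following property. Suppose that, for every $\pi\in P\Lambda_\kappa$, a learner outputs a member of the class with excess risk at most $\varepsilon/(1000L)$ with probability at least $2/3$. Then*
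$$n\ge\frac{r(\kappa,\varepsilon)}{3L^2}-1.$$

**Discussions.** (1) Sources outside the support of the comparison weighting are unrestricted. They may imitate the target on some classes and coordinate their errors on others.

(2) Part (a) allows an additional label ratio bounded by $B$, including a target that omits some classes. If $\pi$ is known, minimizing the risk under $\pi(y)\hat f_y$ gives excess risk at most twice the bound in (a).

(3) Consider uniform $\beta$ and unrestricted weights, so that $\kappa=1/T$. Both theorems then involve the entropy of the same set, the convex hull of the $p_t$. They match up to $\varepsilon^{-2}$ and powers of $\ln(T/\varepsilon)$ in the sample size and the resolution. For larger $\kappa$, the upper bound involves a larger set of weights than the lower bound.

(4) Theorem 2 uses only the uncertainty in $\pi$. The content of Theorem 1 is that selecting among the sources adds so little to it.

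**Analysis in the Representation Space.** A source with one example per class need not have small discrepancy, even if it was sampled from the target. We therefore also consider the weaker assumption that only a mixture of the sources is close to the target.

Fix an embedding $z=g(x)$ into the unit ball of $\mathbb R^D$, and let $\mu_{t,y}$ be the centroid of class $y$ in source $t$. Define
$$a(y)=\mathbb E_{\mathcal T}\big[z\,\mathbf 1\{Y=y\}\big],\qquad (A\lambda)(y)=\sum_t\lambda_tp_t(y)\mu_{t,y},\qquad\|a\|_{1,2}=\sum_y\|a(y)\|_2 .$$

The vector $a$ contains all the label information needed to train a linear softmax classifier (Quadrianto et al., 2009). Indeed, the cross-entropy risk equals
$$\mathbb E\ln\sum_ye^{\langle w_y,z\rangle}-\sum_y\langle w_y,a(y)\rangle,$$
and the first term depends only on the unlabeled marginal. Given that marginal, an estimate $\hat a$ yields excess risk at most $2K\|\hat a-a\|_{1,2}$ over the classifiers with $\max_y\|w_y\|_2\le K$.

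**Theorem 3.** *(a) For any sources, suppose that*
$$n\ \ge\ C\varepsilon^{-16}L^2\Big(r\big(c\kappa^3\varepsilon^{32},\ c\varepsilon^8/L^2\big)+L\Big)+C\varepsilon^{-2}\ln\frac1\delta .$$
*There is an estimator such that, for every target, with probability at least $1-\delta$,*
$$\|\hat a-a\|_{1,2}\le3\min_{\lambda\in\Lambda_\kappa}\|A\lambda-a\|_{1,2}+\varepsilon.$$

*(b) For any label matrix, replace each source by two copies of reference weight $\beta_t/2$, with constant features $z=1$ and $z=-1$. Consider the mixtures whose weights are at most twice the reference weights and whose label distribution is exactly $\bar p$. Estimating $a$ to error $\kappa\varepsilon^2$ with probability at least $2/3$ on all these targets requires $n\ge\frac23r(\kappa,4\varepsilon)-1$.*

Part (b) shows that the entropy remains necessary in the mixture model even when the target label distribution is known. We have not optimized the exponents in part (a).

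To see what (a) gives for small sources, let source $t$ consist of $N_t$ independent examples, and put $N=\sum_tN_t$ and $\beta_t=N_t/N$. If the target is the $\lambda$-mixture of the source populations for some $\lambda\in\Lambda_\kappa$, then
$$\mathbb E\|A\lambda-a\|_{1,2}\le\Big(k\sum_t\lambda_t^2/N_t\Big)^{1/2}\le\sqrt{k/(\kappa N)}$$
by Cauchy–Schwarz. This approximation error depends only on the total source sample size.

## 4. Aggregation Algorithms

### 4.1 Building a Shortlist

The learners of Theorems 1 and 3 first cover all targets compatible with the sources by a finite shortlist. This step uses no target data, and the main work is to show that the shortlist is small.

Two candidate targets that trust the same source must nearly agree on its classes. We can therefore describe one candidate by pointing, for each class, to another candidate that shares a source containing that class. Writing down $k$ pointers is too expensive. The next lemma recovers suitable pointers from a few mixed label distributions, each of which has description length about $r$.

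**Lemma 1.** *Let $\Theta$ be finite, and let $\lambda^\theta\in\Lambda_\kappa$ for $\theta\in\Theta$. Draw $\theta$ uniformly, then $t\sim\lambda^\theta$, then $y\sim p_t$. Given $t$, draw $\theta'$ from the conditional law of $\theta$, independently of $(\theta,y)$. Let $0<\eta\le1/2$, $\eta\le\gamma\le1$ and $L_\eta=\ln(e/(\kappa\eta))$.*

*For every $F:\Theta\times\mathcal Y\times\Theta\to[0,1]$, there are a set $\mathcal M$ and maps $\mathrm{enc}:\Theta\to\mathcal M$ and $\mathrm{dec}:\mathcal M\times\mathcal Y\to\Theta$ such that*
$$\mathbb E\,F\big(\theta,y,\mathrm{dec}(\mathrm{enc}(\theta),y)\big)\le(1+\gamma)\,\mathbb E\,F(\theta,y,\theta')+12\eta,$$
$$\ln|\mathcal M|\le\frac{CL_\eta^2}{\gamma^2}\Big[L_\eta+r\Big(\frac{\kappa^3\eta^8}{16},\frac{\eta\gamma}{1024L_\eta^2}\Big)\Big].$$

### 4.2 Selection with Target Labels

Target labels are used only in the following form of Yatracos's rule.

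**Lemma 2.** *Let $\mathcal F$ be a list of $M$ candidates, let $f^\star$ be the truth, and let $d$ be a pseudometric. Suppose that each pair of candidates has a test $\varphi$. Suppose also that each candidate $f$ and test $\varphi$ have a statistic in $[-2,2]$ whose target mean $m(f,\varphi)$ satisfies*

- *$|m(f,\varphi)|\le d(f,f^\star)$ for all $f$ and $\varphi$;*
- *$|m(f,\varphi)-m(f',\varphi)|\ge d(f,f')-\zeta$ when $\varphi$ is the test of $(f,f')$.*

*Let $\hat f$ minimize $\max_\varphi|\hat m(f,\varphi)|$, where $\hat m$ is the empirical mean. If $n\ge8\zeta^{-2}\ln(2M^3/\delta)$, then with probability at least $1-\delta$,*
$$d(\hat f,f^\star)\le3\min_{f\in\mathcal F}d(f,f^\star)+3\zeta.$$

### 4.3 A Polynomial-Time Estimator

We have no efficient construction of these shortlists. For centroids, a spectral method is efficient at the price of polynomial dependence on $1/\kappa$.

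Let $M$ be the $k\times T$ matrix with entries $M_{yt}=\sqrt{\beta_t}\,p_t(y)/\sqrt{\bar p(y)}$. Write $\mathrm{rank}_\tau$ for the number of its singular values that exceed $\tau$.

**Algorithm 1** (threshold $0<\tau<1$).

1. Form the $kD\times T$ matrix $M_\mu$ with blocks $M_{yt}\,\mu_{t,y}$.
2. Compute the projection $\Pi$ onto its left singular vectors with singular values above $\tau$.
3. Put $\hat b(y)=\frac1{n\sqrt{\bar p(y)}}\sum_{i:y_i=y}z_i$.
4. Return $\hat a(y)=\sqrt{\bar p(y)}\,(\Pi\hat b)(y)$.

**Theorem 4.** *Suppose that $\pi\le\bar p/\kappa$. For every probability vector $\lambda\le\beta/\kappa$, Algorithm 1 satisfies*
$$\mathbb E\|\hat a-a\|_{1,2}\le\frac1{\sqrt\kappa}\left(\tau+\sqrt{2\|A\lambda-a\|_{1,2}}+\sqrt{\frac{2\,\mathrm{rank}_{\tau^2/2}}{\tau^8\,n}}\right).$$

## 5. Application to Common Label Shift Scenarios

**Proposition 1.** *Let $0<\tau\le1$.*

*(a) For every label matrix, $r(\kappa,\tau)\le\mathrm{rank}_{\tau\sqrt\kappa/2}\cdot\ln\big(1+4/(\tau\sqrt\kappa)\big)$.*

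*(b) If $p_t\le Kq$ for all $t$ and some distribution $q$, then $r(\kappa,\tau)\le\lceil K/\tau^2\rceil\ln T$.*

*(c) Let $\beta$ be uniform. Independently for each $t$, let $p_t$ be the empirical distribution of $N_0$ i.i.d. labels from $q_t$, where the $q_t$ take at most $K$ distinct values. If*
$$N_0\ge\frac{16}{\tau^2}\ln\frac{16e}{\kappa\tau^2}\qquad\text{and}\qquad N_0T\ge\frac{512\,k}{\kappa\tau^4},$$
*then $r(\kappa,2\tau)\le K\ln(3/\tau)$ with probability at least $1-e^{-k}$.*

By (a), the cost in Theorem 1 never exceeds $\tilde O(\min\{k,T\}/\varepsilon^2)$ at constant confidence.

In (c), take $N_0=\lceil CL^5/\varepsilon^2\rceil$ and $T\ge k\cdot\mathrm{poly}(1/(\kappa\varepsilon))$. Theorem 1 then needs $O(KL^3/\varepsilon^2)$ labels, however large $k$ is. Yet each source contains at most $N_0$ classes, so at least $k/N_0$ sources must be combined to cover them all. The relevant sources and the conditionals may be chosen adversarially after the labels have been drawn.

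## 6. Conclusion

We bounded the target-label cost of aggregation from above and below by the entropy of the mixed source label distributions. The bounds hold for every pattern of label shift. They match up to $\varepsilon^{-2}$, logarithms and the stated changes in the arguments of the entropy. It remains open whether the change in $\kappa$ is necessary, and whether the entropy bound can be attained in polynomial time.

## References

- Andoni, A. High frequency moments via max-stability. ICASSP, 2017.
- Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. FOCS, 2011.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
- Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. ICALP, 2002.
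- Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. STOC, 2017.
- Dinur, I., Harsha, P., Kaufman, T., Livni Navon, I., and Ta-Shma, A. List decoding with double samplers. SODA, 2019.
- Dodds, P. and Fremlin, D. Compact operators in Banach lattices. Israel Journal of Mathematics, 1979.
- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.
- Impagliazzo, R., Jaiswal, R., Kabanets, V., and Wigderson, A. Uniform direct product theorems: simplified, optimized, and derandomized. SIAM Journal on Computing, 2010.
- Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.
- Konstantinov, N. and Lampert, C. Robust learning from untrusted sources. ICML, 2019.
- Lipton, Z., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. ICML, 2018.
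- Maity, S., Sun, Y., and Banerjee, M. Minimax optimal approaches to the label shift problem in non-parametric settings. JMLR, 2022.
- Mansour, Y., Mohri, M., Ro, J., Suresh, A. T., and Wu, K. A theory of multiple-source adaptation with limited target labeled data. AISTATS, 2021.
- Meister, M. and Valiant, G. A data prism: semi-verified learning in the small-alpha regime. COLT, 2018.
- Quadrianto, N., Smola, A., Caetano, T., and Le, Q. Estimating labels from label proportions. JMLR, 2009.
- Shui, C., Li, Z., Li, J., Gagné, C., Ling, C. X., and Wang, B. Aggregating from multiple target-shifted sources. ICML, 2021.
- Xu, C., Qian, C., Wang, Z., and Zou, C. Robust multi-source domain adaptation under label shift. arXiv:2503.02506, 2025.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.

## Appendix A. Proof of Lemma 1

**Proof idea.** We attach a candidate to each source, and group the sources by their attached candidates. After random rescaling, the group contributing most to a class is a sample from the correct conditional law. It can be identified from a few signed sums of the groups, and each sum is described by two mixed label distributions.

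All auxiliary randomness below is independent of $(\theta,t,y)$. It is shared by the encoder and the decoder, and is fixed at the end.

**Grouping the sources.** Let $\bar\lambda=\mathbb E\lambda^\theta$, $R=1/(\kappa\eta^2)$ and $G=\lceil R/\eta\rceil$. Sources with $\bar\lambda_t=0$ never occur and are ignored. Put $w_t(b)=\lambda^b_t/\bar\lambda_t$, so that $\Pr(\theta=b\mid t)=w_t(b)/|\Theta|$. Let $q_t=\Pr(w_t(\theta)\le R\mid t)$. Then
$$\mathbb E(1-q_t)\le\Pr\Big(\frac{\lambda_t^\theta}{\beta_t}>\frac1{\kappa\eta}\Big)+\Pr(\bar\lambda_t<\eta\beta_t)\le2\eta .$$
The first probability is bounded by Markov's inequality and the definition of $\Lambda_\kappa$. The second is at most $\sum_t\eta\beta_t$, because $t$ has law $\bar\lambda$.

Draw $b_1,\dots,b_G$ independently and uniformly from $\Theta$, and fix any $b_0\in\Theta$. Source $t$ independently accepts each index $j\ge1$ with probability $w_t(b_j)\mathbf 1\{w_t(b_j)\le R\}/R$. If it accepts some index, then with probability $q_t$ we let $I(t)$ be the first one. In all other cases $I(t)=0$.

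Each index is accepted with probability $q_t/R$. An accepted candidate has law $\Pr(\theta=b\mid t)\mathbf 1\{w_t(b)\le R\}/q_t$. Hence
$$\Pr\big(I(t)\ne0,\ b_{I(t)}=b\mid t\big)\le\Pr(\theta=b\mid t),\tag{1}$$
$$\Pr(I(t)=0)\le\mathbb E\big[1-q_t+q_te^{-q_tG/R}\big]\le2\eta+R/G\le3\eta .\tag{2}$$

**Rescaling the groups.** Let $s=\ln((G+1)/\eta)$. Then $e^s\le2/(\kappa\eta^4)$ and $1\le s\le4L_\eta$. Draw independent standard exponential variables $E_0,\dots,E_G$. For the given $\theta$ and $y$, define
$$a_j=\sum_{t':I(t')=j}\lambda^\theta_{t'}p_{t'}(y),\qquad a_+=\sum_ja_j=(P\lambda^\theta)(y),\qquad x_j=\frac{a_j}{E_j},\qquad x^*=\max_jx_j .$$
Condition on $\theta$, $y$ and the grouping. Each of the following three events fails with probability at most $\eta$.

(i) *$E_j\ge e^{-s}$ for all $j$.* This follows from a union bound.

(ii) *$x^*\ge a_+/s$.* This holds because $a_+/x^*$ is standard exponential.

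(iii) *$\sum_j\xi_j\le5s$, where $\xi_j=\min\{1,sx_j/a_+\}^2$.* The $\xi_j$ are independent, lie in $[0,1]$, and satisfy
$$\mathbb E\xi_j=\int_0^12u\Pr\Big(E_j<\frac{sa_j}{ua_+}\Big)du\le\frac{2sa_j}{a_+}.$$
Thus $\mathbb E e^{\sum_j\xi_j}\le e^{2(e-1)s}$, and Markov's inequality bounds the failure probability by $e^{-s}\le\eta$.

On (ii) we have $x_j/x^*\le\min\{1,sx_j/a_+\}$. So (ii) and (iii) together give
$$\|x\|_2^2\le5s\,(x^*)^2.\tag{3}$$

**Encoding.** Let $m=\lceil640s^2/\gamma^2\rceil$, $\tau=\eta\gamma/(1024L_\eta^2)$ and $\kappa'=\kappa^3\eta^8/16$. Put $c_j=\min\{1/E_j,e^s\}$, so that
$$\mathbb Ec_j\le\int_0^{e^s}\min\{1,1/u\}\,du=1+s.$$
Draw independent uniform signs $\sigma_{ij}$ for $1\le i\le m$ and $0\le j\le G$. Define $v^i\in\mathbb R^T$ by
$$v^i_{t'}=\sigma_{i,I(t')}\,c_{I(t')}\,\lambda^\theta_{t'}.$$
These vectors do not depend on $y$. They share the norm $Z=\|v^i\|_1$, and $\mathbb EZ\le1+s$.

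Let $v$ be the positive or the negative part of some $v^i$, and let $z=\|v\|_1\le e^s$. The probability vector $u=(v+\beta)/(1+z)$ satisfies
$$\sum_{t'}u_{t'}^2/\beta_{t'}\le2e^{2s}/\kappa+2\le1/\kappa'.$$
The encoder sends a center $\nu$ within $\tau$ of $Pu$, taken from a fixed minimal $\tau$-cover of $P\Lambda_{\kappa'}$. It also sends a multiple $\hat z$ of $\tau$ within $\tau$ of $z$. Since $Pv=(1+z)Pu-\bar p$, the vector $(1+\hat z)\nu-\bar p$ is within $(z+3)\tau$ of $Pv$ in $\ell_1$.

The message therefore determines vectors $U^1,\dots,U^m$ with
$$\|U^i-Pv^i\|_1\le(Z+6)\tau .\tag{4}$$
There are at most $[e^{r(\kappa',\tau)}(e^s/\tau+2)]^{2m}$ messages, which gives the stated bound on $\ln|\mathcal M|$.

**Decoding.** Given $y$, compute $\hat x_j=\frac1m\sum_i\sigma_{ij}U^i(y)$. Choose an index $J$ maximizing $\hat x_j$, and output $b_J$.

There are two sources of error. The first is rounding, which changes each $\hat x_j$ by at most
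$$\Delta(y)=\frac1m\sum_i|U^i(y)-(Pv^i)(y)|.$$
Given $\theta$ and the auxiliary randomness, $y$ has law $P\lambda^\theta$. So (4) implies $\mathbb E[\Delta(y)/a_+]\le(s+7)\tau$. By Markov's inequality, $\Delta(y)\le\gamma a_+/(8s)$ except with probability $8s(s+7)\tau/\gamma\le\eta$. On (ii), this gives $\Delta(y)\le\gamma x^*/8$.

The second is interference between groups. On (i),
$$\frac1m\sum_i\sigma_{ij}(Pv^i)(y)-x_j=\frac1m\sum_i\sum_{j'\ne j}\sigma_{ij}\sigma_{ij'}x_{j'} .$$
For fixed $j$, the products of signs are independent uniform signs. By (3) and Hoeffding's inequality, the right side exceeds $\gamma x^*/8$ in absolute value with probability at most $2e^{-m\gamma^2/(640s)}\le2e^{-s}$. A union bound over $j$ gives $2\eta$.

Altogether, with probability at least $1-6\eta$, we have $|\hat x_j-x_j|\le\gamma x^*/4$ for all $j$. In that case $x_J\ge(1-\gamma/2)x^*\ge x^*/(1+\gamma)$. Hence the event $\mathcal G=\{x_J\ge x^*/(1+\gamma)\}$ has probability at least $1-6\eta$.

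**Bounding the law of the output.** Condition again on $\theta$, $y$ and the grouping, including the $b_j$. Comparing independent exponential variables gives
$$\Pr(J=j,\ \mathcal G)\le\Pr\Big((1+\gamma)x_j\ge\max_{j'\ne j}x_{j'}\Big)=\frac{(1+\gamma)a_j}{a_++\gamma a_j}\le(1+\gamma)\frac{a_j}{a_+}.$$
The ratio $a_j/a_+$ is the conditional probability that $I(t)=j$. Averaging and using (2), we get $\Pr(J=0,\mathcal G)\le6\eta$. Using (1) and $F\ge0$, we get
$$\mathbb E\big[F(\theta,y,b_J)\mathbf 1\{\mathcal G,\ J\ne0\}\big]\le(1+\gamma)\,\mathbb E F(\theta,y,\theta').$$
The remaining events have total probability at most $12\eta$, and $F\le1$. The required inequality thus holds on average over the auxiliary randomness, and hence for some fixed value of it. ∎

## Appendix B. Proof of Lemma 2

By Hoeffding's inequality and a union bound, all of the at most $M^3$ empirical means are within $\zeta$ of their expectations with probability at least $1-\delta$. Let $f$ be a best candidate, and put $d_0=d(f,f^\star)$. For every test $\varphi$,
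$$|m(\hat f,\varphi)|\le\max_{\varphi'}|\hat m(f,\varphi')|+\zeta\le d_0+2\zeta.$$
The test of $(\hat f,f)$ then gives $d(\hat f,f)\le2d_0+3\zeta$. The triangle inequality finishes the proof. ∎

We apply the lemma to three distances.

- **Conditionals.** Let $d(f,f')=\sum_y\pi(y)W(f_y,f'_y)$. For each $y$, choose $\varphi_y\in\mathcal C\cup(-\mathcal C)$ with $\mathbb E_{f_y}\varphi_y-\mathbb E_{f'_y}\varphi_y\ge W(f_y,f'_y)-\zeta$. The statistic of a candidate $f$ is $\varphi_y(x)-\mathbb E_{f_y}\varphi_y$. It does not require knowing $\pi$.
- **Centroids.** Let $d(f,f')=\|f-f'\|_{1,2}$, with all candidates of norm at most 1. Let $\varphi_y$ be a unit vector in the direction of $f(y)-f'(y)$. The statistic is $\langle\varphi_y,z\rangle-\sum_{y'}\langle\varphi_{y'},f(y')\rangle$.
- **Label distributions.** The $\ell_1$ distance is the previous case with $z\equiv1$.

## Appendix C. Proof of Theorem 1

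Let $\eta=\varepsilon/414$. For a label distribution $\nu$, write $d_\nu(f,f')=\sum_y\nu(y)W(f_y,f'_y)$.

**Partitioning the weights.** Split $\Lambda_\kappa$ into at most $e^{r(\kappa,\eta)}$ cells, according to a ball of radius $\eta$ that contains $P\lambda$. In each cell fix $\nu=P\lambda^0$ for one member $\lambda^0$. Every $\lambda$ in the cell satisfies
$$\|P\lambda-\nu\|_1\le2\eta,\qquad|d_{P\lambda}-d_\nu|\le\eta,\tag{5}$$
where the second bound uses $0\le W\le1$.

**Covering one cell.** Fix a cell and $\rho_0\ge0$. Call a family $f=(f_y)$ *compatible* if some $\lambda$ in the cell satisfies
$$\sum_t\lambda_t\sum_yp_t(y)W(\mathcal S_{t,y},f_y)\le\rho_0.$$
Let $\{f^\theta\}_{\theta\in\Theta}$ be a finite set of compatible families, with corresponding weights $\lambda^\theta$. Suppose that their pairwise $d_\nu$-distances exceed $16\rho_0+52\eta$.

Apply Lemma 1 with $\gamma=1$ and $F(\theta,y,b)=W(f^\theta_y,f^b_y)$. The triples $(\theta,t,y)$ and $(\theta',t,y)$ have the same law, so
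$$\mathbb EF(\theta,y,\theta')\le\mathbb EW(f^\theta_y,\mathcal S_{t,y})+\mathbb EW(\mathcal S_{t,y},f_y^{\theta'})\le2\rho_0 .$$
Each message $\omega$ defines a family $\tilde f^\omega_y=f_y^{\mathrm{dec}(\omega,y)}$. Lemma 1 and (5) give
$$\mathbb E\,d_\nu\big(f^\theta,\tilde f^{\mathrm{enc}(\theta)}\big)\le4\rho_0+13\eta .$$
By Markov's inequality, at least half of the $f^\theta$ are within $8\rho_0+26\eta$ of their decoded families. By separation, no two of these share a message. Hence $|\Theta|\le2|\mathcal M|$.

It follows that a maximal separated set is finite and obeys this bound. It covers all compatible families within $16\rho_0+52\eta$ in $d_\nu$.

**Forming the shortlist.** Let $\mathcal F$ be the union of these maximal sets over all cells and all $\rho_0\in\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$. By monotonicity of $r$,
$$\ln|\mathcal F|\le CL^2\big(L+r(c\kappa^3\varepsilon^8,c\varepsilon/L^2)\big).$$
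Take any target and any $\lambda\in\Lambda_\kappa$. The family $(\mathcal T_y)$ is compatible with the cell of $\lambda$ for some grid value $\rho_0\le\rho(\lambda)+\eta$. By (5), some $f\in\mathcal F$ then satisfies
$$d_{P\lambda}(f,\mathcal T)\le16\rho(\lambda)+69\eta.$$

**Selecting the conditionals.** Since $W\le1$,
$$d_\pi\le B\,d_{P\lambda}+\sum_y\big(\pi(y)-B(P\lambda)(y)\big)_+.$$
Apply Lemma 2 with $\zeta=\varepsilon/6$ and failure probability $\delta/2$. Because $207\eta+3\zeta=\varepsilon$ and $B\ge1$, this proves (a).

**Bounding the risk.** Apply Lemma 2 with the same parameters to the cell representatives $\nu$. It yields $\hat\pi$ with
$$\|\hat\pi-\pi\|_1\le3\|P\lambda-\pi\|_1+\varepsilon\quad\text{for all }\lambda\in\Lambda_\kappa.$$
Let $\hat h$ minimize the risk under the joint distribution $\hat\pi(y)\hat f_y$. For every $h$, this risk differs from $R_{\mathcal T}(h)$ by at most $d_\pi(\hat f,\mathcal T)+\frac12\|\hat\pi-\pi\|_1$. The excess risk is at most twice this quantity. Now use (a) with $B=1$, together with $\sum_y(\pi-P\lambda)_+(y)=\frac12\|\pi-P\lambda\|_1$, to obtain (b). ∎

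## Appendix D. Proof of Theorem 2

Let $\mathcal X$ be a single point, so that all conditionals coincide. Put $\mathcal K=P\Lambda_\kappa$. By Cauchy–Schwarz, every $\pi=P\lambda\in\mathcal K$ satisfies
$$\sum_y\frac{\pi(y)^2}{\bar p(y)}\le\sum_t\frac{\lambda_t^2}{\beta_t}\le\frac1\kappa .\tag{6}$$

**Finding a local packing.** Let $N(u)$ be the $\ell_1$ covering number of $\mathcal K$ at radius $u$, with centers in $\mathcal K$. Then $N(2)=1$ and $N(\varepsilon)\ge e^{r(\kappa,\varepsilon)}$. Since $\lceil\log_2(2/\varepsilon)\rceil\le2L$, some $d\in[\varepsilon,2)$ satisfies
$$\ln\frac{N(d)}{N(2d)}\ge\frac{r(\kappa,\varepsilon)}{2L}.$$
For some ball in a minimal $2d$-cover, covering its intersection with $\mathcal K$ takes at least $N(d)/N(2d)$ balls of radius $d$. Let $\nu$ be its center. Take a maximal subset $\Theta$ of this intersection with pairwise distances above $d$. Then $\ln|\Theta|\ge r(\kappa,\varepsilon)/(2L)$.

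**Constructing the hypotheses.** Put $U=16/(\kappa d)$ and $H=\ln(1+U/d)\le3L$. Define a convex function $\Gamma$ by
$$\Gamma(0)=\Gamma'(0)=0,\qquad\Gamma''(u)=\frac{\mathbf 1\{|u|\le U\}}{|u|+d}.$$
Then $|\Gamma'|\le H$. For $q\in\Theta$, let $u_q=(q-\nu)/\bar p$ and $\Phi(q)=\sum_y\bar p(y)\Gamma(u_q(y))$, so that $0\le\Phi(q)\le2H$. Set
$$s_q(y)=\Phi(q)+\Gamma'(u_q(y))-\sum_{y'}q(y')\Gamma'(u_q(y')).$$
We have $|s_q|\le4H$. Let $h_q$ have loss $\frac12-s_q(y)/(8H)\in[0,1]$, and let $\mathcal H=\{h_q:q\in\Theta\}$.

Writing $D_\Phi$ for the Bregman divergence, we have $\mathbb E_\pi s_q=\Phi(\pi)-D_\Phi(\pi,q)$. The excess risk of $h_q$ under $\pi\in\Theta$ is therefore $D_\Phi(\pi,q)/(8H)$.

**Separating the risks.** For distinct $\pi,q\in\Theta$, let $\mathcal Y_0$ be the set of classes where $|u_\pi|\le U$ and $|u_q|\le U$. By (6), $\sum_y\bar p\,u_q^2\le2/\kappa$, and likewise for $u_\pi$. Thus
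$$\sum_{y\notin\mathcal Y_0}|\pi(y)-q(y)|\le\frac2U\sum_y\bar p\,(u_\pi^2+u_q^2)\le\frac d2 .$$
Using the lower bound on $\Gamma''$ on $\mathcal Y_0$, and then Cauchy–Schwarz,
$$D_\Phi(\pi,q)\ge\sum_{y\in\mathcal Y_0}\frac{\bar p\,(u_\pi-u_q)^2}{2(|u_\pi|+|u_q|+d)}\ge\frac{(d/2)^2}{2\cdot5d}=\frac d{40}.$$
Every $h_q$ with $q\ne\pi$ thus has excess risk at least $\varepsilon/(960L)$. The learner must identify $\pi\in\Theta$ with probability at least $2/3$.

By (6) and Jensen's inequality, $\mathrm{KL}(\pi\|\bar p)\le\ln(1/\kappa)\le L$. Fano's inequality gives $nL\ge\frac23\ln|\Theta|-\ln2$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 3

**Proof idea.** Candidates that share a source need no longer agree on its classes, but their deviations from the mean are positively correlated. Lemma 1 turns this correlation into a short message that reduces their variance. We repeat until the variance is small.

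Let $\eta=\gamma=\varepsilon^4/240$, and partition $\Lambda_\kappa$ as in (5). Fix a cell with representative $\nu$, and a finite set of weights $\{\lambda^\theta\}_{\theta\in\Theta}$ in it. Put
$$f^\theta(y)=\frac{(A\lambda^\theta)(y)}{(P\lambda^\theta)(y)},\qquad D^\theta=f^\theta-\mathbb Ef^\theta,\qquad V=\mathbb E\|D^\theta\|^2_{L_2(\nu)},$$
where $0/0=0$ and $\theta$ is uniform. Then $\|f^\theta(y)\|_2\le1$, $\|D^\theta(y)\|_2\le2$ and $V\le1$.

**Bounding the correlation.** Use the random variables of Lemma 1, and let $\bar D_t=\mathbb E[D^\theta\mid t]$. Given $t$, the variables $\theta$, $\theta'$ and $y$ are independent. Since $V=\mathbb E\langle f^\theta,D^\theta\rangle_{L_2(\nu)}$, (5) gives
$$V-4\eta\le\mathbb E\langle f^\theta(y),D^\theta(y)\rangle=\mathbb E\langle\mu_{t,y},D^\theta(y)\rangle=\mathbb E\langle\mu_{t,y},\bar D_t(y)\rangle.$$
By Cauchy–Schwarz,
$$\mathbb E\langle D^\theta(y),D^{\theta'}(y)\rangle=\mathbb E\|\bar D_t(y)\|_2^2\ge(V-4\eta)_+^2\ge V^2-8\eta .$$

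**Reducing the variance.** Apply Lemma 1 with $F(\theta,y,b)=\big(4-\langle D^\theta(y),D^b(y)\rangle\big)/8$. Write $\omega=\mathrm{enc}(\theta)$ and $\Psi_\omega(y)=D^{\mathrm{dec}(\omega,y)}(y)$. Decoding loses at most $8(\gamma+12\eta)=104\eta$ in correlation. Changing the law of $y$ to $\nu$ loses at most $8\eta$ more. Hence
$$\mathbb E\langle D^\theta,\Psi_\omega\rangle_{L_2(\nu)}\ge V^2-120\eta.$$
If $V\ge\varepsilon^2$, the right side is at least $V^2/2$. As $\|\Psi_\omega\|_{L_2(\nu)}\le2$, it follows that
$$\mathbb E\big\|\mathbb E[D^\theta\mid\omega]\big\|^2_{L_2(\nu)}\ge V^4/16 .$$
By the law of total variance, splitting $\Theta$ according to $\omega$ lowers the average variance by at least $V^4/16$.

**Iterating.** In each round, split in this way every part whose variance is at least $\varepsilon^2$. Let $\varepsilon^2+x_j$ be the average variance after $j$ rounds, with parts weighted by size. Jensen's inequality gives $x_{j+1}\le x_j-(x_j)_+^4/16$. As long as $x_{j+1}>0$, this implies $x_{j+1}^{-3}\ge x_j^{-3}+3/16$. After $\lceil6\varepsilon^{-6}\rceil$ rounds, the average variance is therefore at most $2\varepsilon^2$.

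Give each part the center $y\mapsto\nu(y)\bar f(y)$, where $\bar f$ is the mean of $f^\theta$ over the part. The mean $\|\cdot\|_{1,2}$-distance from $A\lambda^\theta$ to its center is at most $2\eta+\sqrt2\varepsilon\le2\varepsilon$. So at least half of the points are within $4\varepsilon$ of their centers. If the $A\lambda^\theta$ have pairwise distances above $8\varepsilon$, then $|\Theta|$ is at most twice the number of parts.

Taking maximal separated sets in all cells, we obtain an $8\varepsilon$-cover of $A\Lambda_\kappa$ by its own points. Its log-cardinality is at most
$$C\varepsilon^{-14}L^2\big(L+r(c\kappa^3\varepsilon^{32},c\varepsilon^8/L^2)\big).$$
Use this cover with $\varepsilon/48$ in place of $\varepsilon$, and apply Lemma 2 with $\zeta=\varepsilon/6$. This proves (a).

**Proving the lower bound.** Choose at least $e^{r(\kappa,4\varepsilon)}$ weights $\lambda\in\Lambda_\kappa$ whose images $P\lambda$ have pairwise distances above $4\varepsilon$. For each, let $u_t=\min\{\lambda_t,\beta_t/(\kappa\varepsilon)\}$. Markov's inequality gives $\|\lambda-u\|_1\le\varepsilon$.

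Give the two copies of source $t$ the weights $(\beta_t\pm\kappa\varepsilon u_t)/2$. These lie in $[0,\beta_t]$ and sum to one over all copies. The resulting mixture has label distribution $\bar p$, and $a=\kappa\varepsilon Pu$.

The vectors $a$ have pairwise distances above $2\kappa\varepsilon^2$, so the estimator identifies the target with probability at least $2/3$. Each example carries at most $\ln2$ nats about the target, because its label has a fixed law and its feature is binary. Fano's inequality gives $n\ln2\ge\frac23r(\kappa,4\varepsilon)-\ln2$, which implies (b). ∎

## Appendix F. Proof of Theorem 4

**Counting singular values.** By Cauchy–Schwarz as in (6), $\|M\|_{\mathrm{op}}\le1$. Put $Q=M^\top M$ and $Q_\mu=M_\mu^\top M_\mu$. Since $\|\mu_{t,y}\|_2\le1$, we have $|Q_\mu|\le Q$ entrywise.

Let $J$ be the rank of $\Pi$. Let $E$ be the projection onto the $J$ eigenvectors of $Q_\mu$ with eigenvalues above $\tau^2$. Put $w_t=\sqrt{E_{tt}}$ and $X_{tt'}=E_{tt'}^2/(w_tw_{t'})$, with $0/0=0$. The matrix $X$ is positive semidefinite by the Schur product theorem, and its trace is $J$. Since $|E_{tt'}|\le w_tw_{t'}$, we also have $\|X\|_F^2\le\|E\|_F^2=J$.

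By Cauchy–Schwarz with the nonnegative weights $Q_{tt'}$,
$$\tau^4J^2\le\langle Q,|E|\rangle^2\le\langle Q,ww^\top\rangle\langle Q,X\rangle\le J\langle Q,X\rangle .$$
Splitting the eigenvalues of $Q$ at $\tau^4/4$ gives
$$\langle Q,X\rangle\le\tau^4J/4+\sqrt{J\cdot\mathrm{rank}_{\tau^2/2}}.$$
Together these inequalities imply $J\le2\,\mathrm{rank}_{\tau^2/2}/\tau^8$.

**Bounding the bias.** Let $b=a/\sqrt{\bar p}$ and $b_\lambda=A\lambda/\sqrt{\bar p}=M_\mu(\lambda/\sqrt\beta)$. Since $\|\lambda/\sqrt\beta\|_2^2\le1/\kappa$,
$$\|(I-\Pi)b_\lambda\|_2\le\tau/\sqrt\kappa.$$
Moreover $\|a(y)-(A\lambda)(y)\|_2\le2\bar p(y)/\kappa$, so
$$\|b-b_\lambda\|_2^2\le2\|a-A\lambda\|_{1,2}/\kappa.$$

**Bounding the variance.** The estimate $\hat b$ is unbiased for $b$. If $v_1,\dots,v_J$ is an orthonormal basis of the range of $\Pi$, then
$$\mathbb E\|\Pi(\hat b-b)\|_2^2\le\frac1n\sum_{j,y}\frac{\pi(y)}{\bar p(y)}\|v_j(y)\|_2^2\le\frac J{\kappa n}.$$
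Finally, by Cauchy–Schwarz and the triangle inequality,
$$\|\hat a-a\|_{1,2}\le\|\Pi\hat b-b\|_2\le\|(I-\Pi)b_\lambda\|_2+\|b-b_\lambda\|_2+\|\Pi(\hat b-b)\|_2.$$
Taking expectations proves the theorem. ∎

## Appendix G. Proof of Proposition 1

**(a)** We have $P\lambda=\sqrt{\bar p}\cdot M(\lambda/\sqrt\beta)$, and multiplication by $\sqrt{\bar p}$ is a contraction from $\ell_2$ to $\ell_1$. The vector $\lambda/\sqrt\beta$ lies in the Euclidean ball of radius $\kappa^{-1/2}$. Directions with singular value at most $\tau\sqrt\kappa/2$ contribute at most $\tau/2$. In the remaining directions, cover the ball at radius $\tau/2$ by the volumetric bound, and use $\|M\|_{\mathrm{op}}\le1$.

**(b)** We use Maurey's sampling argument. Draw $m=\lceil K/\tau^2\rceil$ sources $t_1,\dots,t_m$ independently from $\lambda$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1m\sum_ip_{t_i}-P\lambda\Big\|_1\le\Big(\frac1m\sum_t\lambda_t\sum_y\frac{p_t(y)^2}{q(y)}\Big)^{1/2}\le\sqrt{K/m}\le\tau .$$
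So the at most $T^m$ possible averages form a $\tau$-cover.

**(c)** Fix $\varphi\in\{\pm1\}^k$, and call a source *bad* if $\langle p_t-q_t,\varphi\rangle>\tau/2$. By Hoeffding's inequality, the sources are independently bad with probability at most $e^{-N_0\tau^2/8}$.

Put $u=\kappa\tau^2/16$. By the Chernoff bound and the two hypotheses, the probability that at least $uT$ sources are bad is at most
$$\big(e^{1-N_0\tau^2/8}/u\big)^{uT}\le e^{-uTN_0\tau^2/16}\le e^{-2k}.$$
By a union bound, with probability at least $1-e^{-k}$, the fraction of bad sources is below $u$ for every $\varphi$.

On this event, Cauchy–Schwarz shows that every $\lambda\in\Lambda_\kappa$ gives the bad sources weight at most $\sqrt{u/\kappa}=\tau/4$. Therefore
$$\Big\|P\lambda-\sum_t\lambda_tq_t\Big\|_1\le\frac\tau2+2\cdot\frac\tau4=\tau.$$
The convex hull of $K$ distributions has a $\tau$-cover of size at most $(3/\tau)^K$, which finishes the proof. ∎
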